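# A Sharp Discretization Rate for Nondegenerate Rational Approximation with Restricted Denominators

Claude

*Autonomous unpublished manuscript*

The discretization theorem of Kaufman, McCormick, and Taylor is examined for ordinary rational functions of one variable whose denominators are bounded below and have coefficients of maximum modulus one. The best approximation is assumed to be unique and normal, with positive error and nondegenerate points of contact, and the given function is assumed to obey any range restrictions. It is proven that best approximations on sets of density $\delta$ containing the first-order contact points converge at the rate $\delta^{1/2^{r+1}}$, where $r$ is the number of denominator coefficients of modulus one. The exponent does not depend on the degrees, and examples show that it is best possible for every $r$. If the condition on the contacts is removed, convergence can be arbitrarily slow, even for Lipschitz data.

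## 1. INTRODUCTION

Kaufman, McCormick, and Taylor [7] compute uniform rational approximations $P/Q$ subject to restricted range constraints, a lower bound $Q\ge\eta$, and the normalization that the largest coefficient of $Q$ has modulus one. Their Theorem 4 justifies replacing the domain by a subset of density $\delta$. It bounds from above the error of a best approximation $\bar R$ on the subset, and it states that $\bar R$ converges to the best approximation $R^*$ on the whole domain when the latter is unique. No rate is given for this convergence. The authors also remark that the corresponding lower estimate for the error of $\bar R$ can fail, but they do not determine by how much.

For ordinary rational functions on an interval, without constraints, a normal best approximation is strongly unique [4], so that $\|\bar R-R^*\|$ is at most a constant times the excess error. Rates of discretization were studied by Chalmers [2] and by Dunham and Williams [5], who give conditions for quadratic convergence. Constraints can lower the exponent in the strong uniqueness inequality, as Schmidt [10] and Chalmers and Taylor [3] found in linear problems. For restricted denominators, characterization and uniqueness were treated by Kaufman and Taylor [8], and strong uniqueness under two-sided bounds by Li and Watson [9]. We know of no earlier determination of the worst possible exponent. The closest general result is the error bound of Sturm [11] for linear matrix inequalities. It has exponent $2^{-d}$, where $d$ counts the steps in the facial reduction process of Borwein and Wolkowicz [1], and in general $d$ can grow linearly with the size of the system.

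We shall show that, for rational functions of one variable under the nondegeneracy conditions of Section 2, the process takes at most $r+2$ steps, however large the degrees may be. Here $r$ is the number of coefficients of the best denominator that have modulus one. If the subset contains the first-order contact points, it follows that

$$\|\bar R-R^*\|=O\big(\delta^{1/2^{r+1}}\big).$$

We then construct examples that attain this rate for every $r$ and every $\eta\in(0,1)$. One family has the monomial basis and piecewise analytic data, and the other has a specially chosen basis and polynomial data. With range restrictions, the difference between the two error norms can converge just as slowly. Thus in the simplest case, $r=1$, the best general rate for these problems is $\delta^{1/4}$. A last example shows that no rate at all holds under the hypotheses of [7] alone.

The reduction process and the device of a chain of square roots come from [1, 11]. What is new is the bound on the length of the chain and its attainment by rational functions.

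## 2. NOTATION AND DESCRIPTION OF THE PROBLEM

Let $G$, $L$, $U$ be compact subsets of $\mathbb R$, with $G$ infinite, and put $X=G\cup L\cup U$. Let $f$ and $W>0$ be continuous on $G$, and let $l$ and $u$ be continuous on $L$ and $U$, with $l<u$ on $L\cap U$. Write $\Pi_k$ for the real polynomials of degree at most $k$, and $\|\cdot\|$ for the maximum norm on $X$. Fix degrees $n,m\ge0$, a number $\eta>0$, and a basis of $\Pi_m$. The coefficients of $Q$ in this basis are denoted by $\lambda_i(Q)$. For closed $Y\subseteq X$ define, as in [7],

$$\begin{aligned}\mathscr R_Y=\{R=P/Q:\ &P\in\Pi_n,\ Q\in\Pi_m,\ \max_i|\lambda_i(Q)|=1,\ Q\ge\eta\text{ on }Y,\\ &R\ge l\text{ on }L\cap Y,\ R\le u\text{ on }U\cap Y\}.\end{aligned}$$

A best approximation on $Y$ minimizes $\Delta_Y(R)=\max_{G\cap Y}W|f-R|$ over $\mathscr R_Y$. We say that $Y$ has *density* $\delta$ if every point of $G$, $L$, or $U$ lies within $\delta$ of $G\cap Y$, $L\cap Y$, or $U\cap Y$, respectively.

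Let $R^*=P^*/Q^*$ be a best approximation on $X$, and put $\rho=\Delta_X(R^*)$. Each of the requirements $\pm W(f-R)\le\rho$, $R\ge l$, $R\le u$ has the form

$$\sigma(R-R^*)+g\ge0,$$

with a sign $\sigma$ and a nonnegative *slack function* $g$. These are

$$g=\rho/W-\sigma(f-R^*)\ \text{ on }G\quad(\sigma=\pm1),$$
$$g=R^*-l\ \text{ on }L\quad(\sigma=1),\qquad g=u-R^*\ \text{ on }U\quad(\sigma=-1).$$

A fifth slack function is $g=Q^*-\eta$ on $X$. Throughout, $c$ and $C$ denote positive constants whose values may change. A zero $y$ of a slack function $g$ is *sharp* if $g(x)\ge c|x-y|$ at all nearby points of its domain. It is *round* if $y$ is interior to the domain and

$$c(x-y)^2\le g(x)\le C(x-y)^2$$

near $y$. We call the problem *nondegenerate* if the following conditions hold.

(N1) $R^*$ is the unique best approximation on $X$, and it is normal. That is, $P^*$ and $Q^*$ are coprime, and $\deg P^*=n$ or $\deg Q^*=m$.

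(N2) $\rho>0$, $l\le f$ on $L\cap G$, and $f\le u$ on $U\cap G$.

(N3) Every zero of every slack function is sharp or round.

For twice continuously differentiable data on an interval, (N3) is the familiar requirement of a nonzero second derivative at interior zeros and a nonzero first derivative at endpoint zeros. It implies that there are only finitely many zeros. An index $i$ is *active* if $|\lambda_i(Q^*)|=1$, and $r\ge1$ denotes the number of active indices.

Put $V=\Pi_n\times\Pi_m$ and $z^*=(P^*,Q^*)$. With a polynomial pair $z=(p,q)$ we associate

$$D=pQ^*-qP^*.$$

If $(P,Q)=z^*+z$ and $R=P/Q$, then

$$R-R^*=D/(QQ^*).\tag{1}$$

By normality, the map $z\mapsto D$ from $V$ to $\Pi_{n+m}$ has kernel $\mathbb Rz^*$, and hence is onto.

By (N2) and the condition $l<u$, those of the first four slack functions that vanish at a given point all have the same sign $\sigma$. At such a point we record one *contact of the first kind*, and put $v=\sigma D$. At a zero of $Q^*-\eta$ we record a *contact of the second kind*, and put $v=q$. Thus a point carries at most one contact of each kind. A contact is round if at least one of its slack functions has a round zero there, and it is sharp otherwise. For a contact $\nu$ at $y$, define the linear functionals

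$$A_\nu(z)=v(y),\qquad B_\nu(z)=v'(y),$$

the second being used only for round contacts. For an active index $i$, put $A_i(z)=-\lambda_i(Q^*)\lambda_i(q)$. Unless otherwise stated, $\nu$ ranges over both contacts and active indices.

## 3. THE RATE OF CONVERGENCE

We need two lemmas. The first is a standard consequence of the theory of minimal polynomial bases (see Forney [6]), and we include its proof.

By a *Hermite list* we mean a finite list $F$ of functionals $D^{(k)}(y)$ and $q^{(k)}(y)$, up to sign and without repetition, at real points where $Q^*(y)\ne0$. We require that, with any derivative, the list contain all lower derivatives of the same polynomial at the same point. Let $H(F)$ be the common kernel of its members in $V$. A subspace is *cyclic* if it has the form $\Pi_sz_0=\{hz_0:h\in\Pi_s\}$, with $s\ge0$ and $z_0\ne0$. The space $V$ itself is not cyclic.

LEMMA 1. *Let $F$ be a Hermite list with $H(F)\ne\{0\}$.*

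(i) *If the members of $F$ are linearly dependent on $V$, then $H(F)$ is cyclic.*

(ii) *Suppose $F_0\subseteq F$ is a Hermite list and $H(F_0)$ is cyclic. Then $H(F)$ is cyclic. Moreover, if a linear combination of members of $F$ vanishes on $H(F_0)$, then so does the part of it belonging to any one point.*

*Proof.* (i) The polynomial pairs of arbitrary degree annihilated by $F$ form a submodule $M$ of $\mathbb R[x]^2$. Its codimension is $|F|$, since Hermite interpolation allows us to assign the values of the functionals freely by choosing first $q$ and then $p$. Hence $M$ is free of rank two, and by the Smith normal form the determinant of any basis has degree $|F|$.

Define the height of a nonzero pair to be $k=\max(\deg p-n,\deg q-m)$. Its leading vector consists of the coefficient of $x^{n+k}$ in $p$ and that of $x^{m+k}$ in $q$. Choose a basis $z_1,z_2$ of $M$ whose heights $k_1\le k_2$ have the least possible sum. The leading vectors are independent, since otherwise subtracting a multiple of $x^{k_2-k_1}z_1$ would lower the height of $z_2$. Consequently

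$$|F|=n+m+k_1+k_2,$$

and $h_1z_1+h_2z_2$ has height $\max_i(\deg h_i+k_i)$.

Now $H(F)$ consists of zero and the members of $M$ of height at most zero. If $k_2\le1$, its dimension is $(1-k_1)+(1-k_2)=\dim V-|F|$, so $F$ is independent. Therefore $k_2\ge2$ and $H(F)=\Pi_{-k_1}z_1$.

(ii) Write $H(F_0)=\Pi_sz_0$. The polynomials $h$ for which $hz_0$ is annihilated by the members of $F$ at $y$ form an ideal generated by a power $(x-y)^{k(y)}$. As functionals of $h$, these members are therefore combinations of the $h^{(i)}(y)$ with $i<k(y)$. Also, $H(F)$ consists of the pairs $hz_0$ with $h\in\Pi_s$ divisible by $\prod_y(x-y)^{k(y)}$. Since it is nonzero, it is cyclic and $\sum_yk(y)\le s$. Thus all the functionals $h^{(i)}(y)$, $i<k(y)$, are independent on $\Pi_s$, which proves the last assertion. ∎

We next describe the reduction process. Fix an active index $i_0$, and let $V_0=\{z\in V:A_{i_0}(z)=0\}$. Given $V_j$, define

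$$\begin{aligned}K_j&=\{z\in V_j:A_\nu(z)\ge0\text{ for all }\nu\},\\ I_j&=\{\nu:A_\nu=0\text{ on }K_j\},\\ Z_j&=\{z\in V_j:A_\nu(z)=0\text{ for all }\nu\in I_j\},\\ V_{j+1}&=\{z\in Z_j:B_\nu(z)=0\text{ for all round }\nu\in I_j\}.\end{aligned}$$

The sets $I_j$ increase, and we put $I_{-1}=I_{-2}=\varnothing$. By adding elements of $K_j$ we obtain one with $A_\nu>0$ for every $\nu\notin I_j$. Hence $K_j$ contains a nonempty open subset of $Z_j$, and $\nu\in I_j$ if and only if $A_\nu$ vanishes on $Z_j$.

For $\nu\in I_j$, Farkas' lemma expresses $-A_\nu$ on $V_j$ as a nonnegative combination of the functionals $A$. Evaluation at the element just mentioned shows that only indices in $I_j$ occur. Summing these relations gives

$$\sum_{\nu\in I_j}\alpha_\nu A_\nu=0\ \text{ on }V_j,\qquad\text{with all }\alpha_\nu>0.\tag{2}$$

LEMMA 2. *For a nondegenerate problem, $Z_{r+2}=\{0\}$.*

*Proof.* Suppose $Z_j\ne\{0\}$. We claim that $I_j\setminus I_{j-1}$ contains a round contact. If it does not, then $B_\nu$ vanishes on $Z_j$ for every round $\nu\in I_j$. Choose $z\ne0$ in $Z_j$ with $A_\nu(z)>0$ for all $\nu\notin I_j$. Near a contact outside $I_j$ we have $v>0$. Near a contact in $I_j$, located at $y$, we have $v=O(|x-y|)$ if it is sharp and $v=O(|x-y|^2)$ if it is round.

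By (1) and (N3), the pair $z^*+tz$ therefore satisfies all the error, range, and denominator inequalities for small $t>0$. Its denominator coefficients have modulus at most one, with equality at $i_0$. It thus represents a best approximation, and (N1) gives $z\in\mathbb Rz^*$. Since $A_{i_0}(z)=0$, we get $z=0$. This contradiction proves the claim.

Let $F_j$ be the Hermite list consisting of $A_\nu$ for the contacts in $I_j$ and $B_\nu$ for the round contacts in $I_{j-1}$. Put $H_j=H(F_j)$, so that $H_{-1}=V$ and $H_j\supseteq Z_j$. By (2) and the equations defining $V_j$, there is a relation

$$\sum_{\substack{\nu\in I_j\setminus I_{j-1}\\ \nu\text{ a contact}}}\alpha_\nu A_\nu+\sum_{\substack{\nu\in I_{j-1}\setminus I_{j-2}\\ \nu\text{ round}}}\beta_\nu B_\nu=\lambda\qquad\text{on }H_{j-1},\tag{3}$$

where $\lambda$ lies in the span of the $r$ active coefficient functionals. We count the indices $j\ge0$ with $Z_j\ne\{0\}$. For each of them the first sum in (3) is nonempty, and one of three cases occurs.

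*Case* 1. $\lambda$ does not vanish on $H_{j-1}$. By (3), it does vanish on $H_j$. The space of combinations of active coefficient functionals that vanish on $H_j$ is thus larger than the corresponding space for $H_{j-1}$. This can happen at most $r$ times.

*Case* 2. $\lambda$ vanishes on $H_{j-1}$, and $H_{j-1}$ is not cyclic. Then the left side of (3) is a combination of members of $F_{j-1}$, so $F_j$ is dependent. By Lemma 1, $H_j$ and all later nonzero spaces $H_k$ are cyclic. This case occurs at most once.

*Case* 3. $\lambda$ vanishes on $H_{j-1}$, and $H_{j-1}=\Pi_sz_0$ is cyclic. Here $j\ge1$. Take a contact $\nu\in I_j\setminus I_{j-1}$, located at $y$. We have $A_\nu(hz_0)=h(y)A_\nu(z_0)$, and $A_\nu$ does not vanish on $Z_{j-1}$. Hence $A_\nu(z_0)\ne0$.

By Lemma 1(ii), the terms of (3) at $y$ sum to zero on $H_{j-1}$. There must therefore be a second term at $y$, belonging to a contact $\nu'$ of the other kind. If $\nu'\in I_j\setminus I_{j-1}$, then $\alpha_\nu A_\nu+\alpha_{\nu'}A_{\nu'}=0$ on $K_{j-1}$, where both terms are nonnegative. This would put $\nu$ in $I_{j-1}$. Hence $\nu'\in I_{j-1}\setminus I_{j-2}$, and in particular $A_{\nu'}(z_0)=0$.

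Suppose $H_{j-2}$ were also cyclic, with generator $z_1$. Then $j\ge2$ and $z_0=hz_1$, where $h(y)\ne0$ because $A_\nu(z_0)\ne0$. It would follow that $A_{\nu'}(z_1)=0$, so that $A_{\nu'}$ vanishes on $H_{j-2}\supseteq Z_{j-2}$. This contradicts $\nu'\notin I_{j-2}$. Thus $H_{j-1}$ is the first cyclic space in the sequence, and this case also occurs at most once.

At most $r+2$ of the decreasing spaces $Z_0,Z_1,\dots$ are therefore nonzero. ∎

THEOREM 3. *Suppose the problem is nondegenerate and has $r$ active indices. There is a constant $C$ such that the following holds for all sufficiently small $\varepsilon,\delta\ge0$. If the closed set $Y\subseteq X$ has density $\delta$ and contains the sharp contact points, and if $R\in\mathscr R_Y$ satisfies $\Delta_Y(R)\le\rho+\varepsilon$, then*

$$\|R-R^*\|\le C(\varepsilon+\delta^2)^{1/2^{r+2}}.\tag{4}$$

*In particular, every best approximation $\bar R$ on such a set satisfies $\|\bar R-R^*\|\le C\delta^{1/2^{r+1}}$.*

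*Proof.* Write $R=P/Q$ and $z=(P,Q)-z^*$. For small $\varepsilon$ and $\delta$ we have $Q\ge\eta/2$ on $X$. The coefficients of $P$ are bounded, since $P$ is bounded at points close to $n+1$ fixed points of $G$. Any limit of such pairs as $\varepsilon,\delta\to0$ represents a best approximation on $X$, and it equals $z^*$ by (N1) and the normalization. Thus $z\to0$, uniformly in the choice of $Y$ and $R$. In particular, $A_{i_0}(z)=0$ for some active index $i_0$. There are finitely many possibilities for $i_0$, so we may regard it as fixed.

Put $\kappa=\varepsilon+\delta^2$. We claim that

$$A_\nu(z)\ge-C\kappa\ \text{ for all }\nu,\qquad B_\nu(z)^2\le C(|A_\nu(z)|+\kappa)\ \text{ for round }\nu.\tag{5}$$

For active indices and sharp contacts this is immediate. At a round contact $y$, the constraint, (1), and Taylor's formula give

$$A_\nu(z)+B_\nu(z)s+C_1s^2\ge-C\varepsilon$$

whenever $y+s\in Y$ and $|s|$ is below a fixed bound. Since $z$ is small, we may choose such an $s$ within $\delta$ of $-B_\nu(z)/(2C_1)$. Completing the square yields

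$$A_\nu(z)-B_\nu(z)^2/(4C_1)+C_1\delta^2\ge-C\varepsilon,$$

and (5) follows.

We have $z\in V_0$. Suppose that $\operatorname{dist}(z,V_j)=O(\kappa^{1/2^j})$. By (2) and the first inequality in (5), $|A_\nu(z)|=O(\kappa^{1/2^j})$ for all $\nu\in I_j$. Hence $\operatorname{dist}(z,Z_j)=O(\kappa^{1/2^j})$. The second inequality in (5) then gives $\operatorname{dist}(z,V_{j+1})=O(\kappa^{1/2^{j+1}})$. By induction and Lemma 2, $z=O(\kappa^{1/2^{r+2}})$, and (1) gives (4). Finally, $R^*\in\mathscr R_Y$, so $\Delta_Y(\bar R)\le\rho$. ∎

The dependence on $r$ can be removed by a choice of basis. Suppose that $\eta<1$ and that the basis is a Lagrange basis, so that $\lambda_i(Q)=Q(y_i)$ for real nodes $y_i$. An active node is then a zero of neither $Q^*$ nor $Q^*-\eta$, and in Lemma 2 it may be counted as a sharp contact of the second kind, with $v=-Q^*(y_i)q$. Relation (3) now holds with $\lambda=0$. For $j=0$ the coefficient of $A_{i_0}$ need not be positive, but the round contact still makes the relation nontrivial. Case 1 disappears, and (4) holds with exponent $1/4$ for every $r$.

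## 4. EXAMPLES AND CONCLUSIONS

In this section $X=G=[-2,2]$ and $W=1$. Fix $r\ge1$, $\eta\in(0,1)$, and points $1=x_1<x_2<\dots<x_r<2$. We treat two settings together:

(A) $m=2r^2+4r+4$ and $n=m-1$, with the monomial basis;

(B) $m=4r+4$ and $n=2r$, with a basis to be constructed.

For $h\in\Pi_{2r}$, let $\hat h$ denote its coefficient of $x^{2r}$.

LEMMA 4. *In either setting there are a normal pair $(P^*,Q^*)$ with $\deg Q^*=m$, polynomials $p_0$ and $a$, a finite set $\Xi\subset(-1,1)\setminus\{0\}$, and nonzero numbers $w_\xi$, $\xi\in\Xi$, with the following properties.*

(a) *$Q^*=\eta+x^2(x-1)^2S$, where $S>0$ on $X$. Exactly $r$ of the coefficient functionals, denoted by $\Lambda_1,\dots,\Lambda_r$, take the value $-1$ at $Q^*$. The other coefficients of $Q^*$ have modulus less than one.*

(b) *$a(0)=a'(0)=a(1)=0$ and $a'(1)\ne0$. The polynomial $a$ has degree $m+1-2r$ and the same leading coefficient as $Q^*$.*

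(c) *The polynomial $b=p_0Q^*-aP^*$ has degree $n+m-2r$ and is a positive multiple of $\prod_{\xi\in\Xi}(x-\xi)^\mu$, where $\mu=1$ in* (A) *and $\mu=2$ in* (B).

(d) *For every $(p,q)\in V$,*

$$\sum_{\xi\in\Xi}w_\xi D(\xi)+q(0)/\eta+\Lambda_1(q)=0.$$

(e) *For $h\in\Pi_{2r}$, the pair*

$$z_h=(p_h,q_h)=h\,(p_0,a)-\hat h\,x\,(P^*,Q^*)$$

*belongs to $V$ and has $D=bh$. Moreover,*

$$\Lambda_1(q_h)=0,\qquad\Lambda_j(q_h)=h'(x_{j-1})-h(x_j)\quad(2\le j\le r).$$

*Proof.* The first assertion of (e) follows from (b) and (c). Indeed, the terms of degree $m+1$ in $q_h$ cancel, and $p_hQ^*=bh+q_hP^*$ has degree at most $n+m$.

*Setting* (A). Put $i_j=(2r+2)j+3$ for $1\le j\le r$, and take

$$S=\tfrac14+\tfrac14x^{m-4}+\tfrac12\sum_{j=1}^rx^{i_j-3}.$$

All the exponents are even, so $S>0$. The coefficient of $x^{i_j}$ in $Q^*$ is $-1$, and every other coefficient has modulus at most $\max(\eta,3/4)$. Thus (a) holds, with $\Lambda_j$ the coefficient of $x^{i_j}$.

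We seek $a=\sum a_kx^k$ of degree $i_r+2=m+1-2r$. For $h=\sum h_kx^k$ we have

$$\Lambda_j(q_h)=\sum_{k=0}^{2r}a_{i_j-k}h_k-\tfrac12h_{2r}.$$

The index blocks $[i_j-2r,i_j]$ are disjoint, lie in $[5,i_r]$, and omit $i_1+1$. We may therefore choose the coefficients in these blocks to obtain the identities in (e). Put $a_{i_1+1}=1$ and $a_{i_r+2}=1/4$, and set all remaining coefficients except $a_2,a_3$ equal to zero. Choose $a_2,a_3$ so that $a(1)=0$ and $a'(1)=1$. Finally, add a multiple of $x^2(x-1)^2$ to make $a$ coprime to $Q^*$. This is possible because $x^2(x-1)^2$ vanishes at no zero of $Q^*$. Now (b) holds.

Let $\Phi(q)=q(0)/\eta+\Lambda_1(q)$, so that $\Phi(Q^*)=0$. The function

$$J(t)=\Phi\left(\frac{Q^*(t)a(x)-a(t)Q^*(x)}{x-t}\right),$$

where $\Phi$ acts in the variable $x$, is a polynomial with $J(0)=\eta a_{i_1+1}\ne0$. Let $\Xi$ consist of $n+m-2r$ points of $(-1,0)$ at which $J\ne0$, and put $b=\prod_{\xi\in\Xi}(x-\xi)$. Choose $P^*\in\Pi_{m-1}$ with $aP^*\equiv-b\pmod{Q^*}$, and put $p_0=(b+aP^*)/Q^*$. Since $b$ is coprime to $Q^*$, so is $P^*$. This gives normality and (c).

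The functional $(p,q)\mapsto\Phi(q)$ vanishes at $z^*$, so it is a functional of $D\in\Pi_{n+m}$. It also vanishes at every $z_h$, that is, whenever $b$ divides $D$. It therefore has the form $-\sum w_\xi D(\xi)$, which is (d). To see that $w_\xi\ne0$, consider

$$\frac{Q^*(\xi)(p_0,a)-a(\xi)(P^*,Q^*)}{x-\xi}.$$

This is a polynomial pair because $b(\xi)=0$. Its second component lies in $\Pi_{m-1}$ and it has $D=Q^*(\xi)b/(x-\xi)$, so it belongs to $V$. Substitution in (d) gives $w_\xi Q^*(\xi)b'(\xi)=-J(\xi)\ne0$.

*Setting* (B). Let $T$ be the Chebyshev polynomial of degree $2r+2$, let $\Xi$ be its set of zeros, and put $b=\eta T^2$. Let $b_m$ be the leading coefficient of $b$, and let $S_0$ be the quotient when $b$ is divided by $x^2(x-1)^2$. Take

$$S=S_0+b_mx^{2r+1}+C,$$

with $C$ so large that $S>0$ on $X$. Define $Q^*$ as in (a), and put $P^*=p_0=1$ and $a=Q^*-b$. Then $a$ has degree $2r+5$ and leading coefficient $b_m$. Since $T(0)^2=T(1)=1$, $T'(0)=0$, and $T'(1)\ne0$, properties (b) and (c) hold.

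Define

$$w_\xi=\frac1{T'(\xi)Q^*(\xi)},\qquad\Lambda_1(q)=\sum_{\xi\in\Xi}w_\xi q(\xi)-q(0)/\eta.$$

Since $\sum_\xi p(\xi)/T'(\xi)=0$ for $p\in\Pi_{2r}$, we obtain (d). In turn, (d) gives $\Lambda_1(Q^*)=-1$ and $\Lambda_1(q_h)=0$.

The map $h\mapsto q_h$ is injective, because $q_h'(0)=-\eta\hat h$ and $q_h=ah$ when $\hat h=0$. Its range does not contain $Q^*$, because $q_h(0)=0$. We can therefore choose functionals $\Lambda_2,\dots,\Lambda_r$ on $\Pi_m$ that satisfy (e) and take the value $-1$ at $Q^*$. Their restrictions to the range are independent, so $\Lambda_1,\dots,\Lambda_r$ are independent. Complete them to a basis of the dual space, scaling the added functionals to have modulus less than one at $Q^*$. The dual basis of $\Pi_m$ gives (a). ∎

For $\delta$ the reciprocal of a positive integer, put

$$Y_\delta=(X\cap\delta\mathbb Z)\cup\Xi.$$

This set has density $\delta$, and it will contain all the sharp contact points of the problems below.

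THEOREM 5. *For every $r\ge1$ and $0<\eta<1$, and in each of the settings* (A) *and* (B)*, there are two nondegenerate problems with $r$ active indices that have the following properties for all sufficiently small $\delta$ and $\varepsilon>0$.*

(i) *In the first, $L=U=\varnothing$. Some best approximation $\bar R$ on $Y_\delta$ satisfies*

$$\|\bar R-R^*\|\ge c\,\delta^{1/2^{r+1}}.$$

*Also, some $R\in\mathscr R_X$ with $\Delta_X(R)\le\rho+\varepsilon$ satisfies $\|R-R^*\|\ge c\,\varepsilon^{1/2^{r+2}}$.*

(ii) *In the second, $L=U=X$. Every best approximation $\bar R$ on $Y_\delta$ satisfies*

$$\|\bar R-R^*\|\ge\Delta_X(R^*)-\Delta_X(\bar R)\ge c\,\delta^{1/2^{r+1}}.$$

*The data are Lipschitz and piecewise analytic in* (A)*, and they are polynomials in* (B).

*Proof.* Take $R^*=P^*/Q^*$ from Lemma 4, and let $f=R^*+e$, where

$$e(\xi)=\operatorname{sgn}w_\xi\quad(\xi\in\Xi),\qquad e(x_j)=1\quad(1\le j\le r),\qquad e(2)=0,$$

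and $|e|<1$ at all other points. We require the zeros of $1-|e|$ to be round at the $x_j$. On $\Xi$ they are to be sharp in (A) and round in (B). In (A), a continuous piecewise polynomial $e$ will do. In (B), begin with a smooth $e$, and replace $R^*+e$ by a polynomial that is sufficiently close in $C^2$ and has the same values and first derivatives at the listed points.

*Uniqueness.* Suppose $R\in\mathscr R_X$ and $\|f-R\|\le1$, and write its pair as $z^*+z$. All terms in (d) are nonnegative, so all vanish. We shall repeatedly use the fact that a nonnegative function has derivative zero at any interior zero where it is differentiable. In (B) this gives $D'(\xi)=0$ on $\Xi$. Thus in both settings $D=bh$ with $h\in\Pi_{2r}$. Now $z-z_h\in\mathbb Rz^*$ and $q(0)=q_h(0)=0$, so $z=z_h$.

The condition $Q\ge\eta$ near $0$ gives $q'(0)=0$, that is, $\hat h=0$. Then $q(1)=0$, and the same condition near $1$ gives $a'(1)h(1)=0$. Hence $h(x_1)=0$. Since $b>0$ on $[1,2]$, the error bound near $x_j$ gives $h(x_j)\ge0$, and it gives $h'(x_j)=0$ if equality holds. On the other hand, $\Lambda_j(q)\ge0$ gives $h(x_j)\le h'(x_{j-1})$ for $j\ge2$. By induction, $h$ has a double zero at every $x_j$. Since $\hat h=0$, we conclude that $h=0$.

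Thus $R^*$ is the only member of $\mathscr R_X$ with error at most one. We have $\rho=1$, and the problem is nondegenerate. Identity (d) also shows that no member of $\mathscr R_{Y_\delta}$ has error less than one on $Y_\delta$, because $Y_\delta\supseteq\Xi\cup\{0\}$.

*A distant approximation.* For a small fixed $c_0>0$, define

$$t_0=c_0\delta,\qquad t_{j+1}=c_0\sqrt{t_j}\quad(0\le j\le r).$$

Let $h\in\Pi_{2r}$ be determined by

$$\hat h=-t_0,\qquad h(x_j)=t_j,\qquad h'(x_j)=t_{j+1}\quad(1\le j\le r).$$

Put $(P,Q)=z^*+z_h$ and $R_\delta=P/Q$. As $\delta\to0$, we have $t_j=o(t_{j+1})$ and $z_h\to0$, and $t_{r+1}$ is a constant multiple of $\delta^{1/2^{r+1}}$. By (e), all the $\Lambda_j(q_h)$ vanish, so $Q$ is correctly normalized.

It is enough to check the remaining inequalities in fixed small neighborhoods of the contact points. In the next three estimates, $c$ and $C$ are independent of $c_0$ once $\delta$ is small enough. We have

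$$Q-\eta=x^2(x-1)^2S+ah+t_0xQ^*.$$

Near $0$, where $a=O(x^2)$, this gives

$$Q-\eta\ge cx^2+t_0xQ^*.$$

For small $c_0$, the right side is nonnegative outside $(-\delta,0)$, and it is at least $-C\delta^2$ on that interval. Near $1$, with $s=x-1$,

$$Q-\eta\ge cs^2-Ct_1|s|+ct_0.$$

This is nonnegative for small $c_0$, since $t_1^2=c_0^2t_0$.

For the error we use $R_\delta-R^*=bh/(QQ^*)$. Near $\xi\in\Xi$ its modulus is $o(1)|x-\xi|^\mu$, which is at most $1-|e|$. Near $x_j$, with $s=x-x_j$, the inequality $f-R_\delta\le1$ follows from

$$h+\frac{QQ^*}{b}(1-e)\ge t_j+t_{j+1}s+cs^2\ge0,$$

again for small $c_0$. The opposite error inequality is strict there. Hence $\|f-R_\delta\|\le1$, and $Q\ge\eta$ on $X\setminus(-\delta,0)$. It follows that $R_\delta$ is a best approximation on $Y_\delta$.

The polynomial $h/t_{r+1}$ tends to a positive multiple of $(x-x_r)\prod_{j<r}(x-x_j)^2$. Therefore

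$$R_\delta-R^*\ge ct_{r+1}\quad\text{in a fixed neighborhood of }2.\tag{6}$$

This proves the first assertion of (i).

For the second assertion, note that the functionals $q(0)$ and $\Lambda_1(q)$ are independent. Otherwise their values at $Q^*$ would give $\Lambda_1(q)=-q(0)/\eta$, and (d) would force all $w_\xi$ to vanish. Both functionals annihilate every $q_h$, whereas $q_h(1)=-\eta\hat h$ and $\Lambda_2(q_h),\dots,\Lambda_r(q_h)$ are independent functionals of $h$. Hence there is $q^\circ\in\Pi_m$ with $q^\circ(0)=q^\circ(1)=1$ and all $\Lambda_j(q^\circ)=0$. For a large fixed $C$, the function $P/(Q+C\delta^2q^\circ)$ belongs to $\mathscr R_X$ and differs from $R_\delta$ by $O(\delta^2)$. Taking $\delta$ comparable to a small multiple of $\sqrt\varepsilon$ completes (i).

*Range restrictions.* Now put $l=f-1$ and $u=f+1$ on $X$. By what has been proved, the new class $\mathscr R_X$ consists of $R^*$ alone, while $R_\delta$ belongs to the new class $\mathscr R_{Y_\delta}$.

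As the function to be approximated, choose a polynomial $\tilde f$ such that $|\tilde f-f|<1$ and $|\tilde f-R^*|$ attains its maximum only at $2$, where $\tilde f-R^*$ and its derivative are positive. To find one, take a smooth function within $1/8$ of $e/4$, alter it near $2$ so that it rises to $1/2$ with positive slope, and add $R^*$. The requirements are open in $C^1$, so polynomial approximation preserves them. The resulting problem is nondegenerate.

By (6), $\|\tilde f-R_\delta\|\le\|\tilde f-R^*\|-ct_{r+1}$. Every best approximation $\bar R$ on $Y_\delta$ has at most this error on $Y_\delta$. As in the proof of Theorem 3, its coefficients are bounded and its denominator is at least $\eta/2$ on $X$. Thus $\tilde f-\bar R$ is Lipschitz uniformly in $\delta$, and

$$\|\tilde f-\bar R\|\le\|\tilde f-R^*\|-ct_{r+1}+C\delta.$$

Since $\delta=o(t_{r+1})$, this and the triangle inequality prove (ii). ∎

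A change at a single contact shows that (N3) cannot be omitted.

THEOREM 6. *Let $0<\eta<1$, and let $\tau(\delta)$ be any positive function tending to zero with $\delta$. For $(n,m)=(9,10)$ and the monomial basis, there are two problems with Lipschitz data, satisfying* (N1) *and* (N2)*, with the following properties for small $\delta$. In the first, $L=U=\varnothing$ and some best approximation $\bar R$ on $Y_\delta$ satisfies $\|\bar R-R^*\|\ge\tau(\delta)$. In the second, $L=U=X$ and every best approximation $\bar R$ on $Y_\delta$ satisfies*

$$\Delta_X(R^*)-\Delta_X(\bar R)\ge\tau(\delta).$$

*Proof.* Choose a continuous increasing concave function $\varphi$ with $\varphi(0)=0$ and $\varphi(\delta)\ge\sqrt{\tau(\delta)}+\sqrt\delta$ for small $\delta$. Use setting (A) with $r=1$, but let

$$1-e(x)=|s|\,\varphi(|s|),\qquad s=x-1,$$

near $1$. Concavity makes this function Lipschitz. It has derivative zero at $1$, so the uniqueness proof is unchanged.

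Keep $t_0$ and $t_1$ as before, and put $t_2=c_0\varphi(\delta)$. Then $h=t_1+t_2s-t_0s^2$ still tends to zero, and only the error inequality near $1$ needs a new check. For $|s|\le1$ and small $\delta$ we have $t_1-t_0s^2\ge\delta$. Hence $h\ge0$ for $|s|\le\delta$, and $h\ge-c_0|s|\varphi(|s|)$ for $\delta<|s|\le1$. The inequality therefore holds if $c_0$ is small.

Also, $h\ge t_2/2$ on $[3/2,2]$, so (6) remains valid. The rest of the proof of Theorem 5 gives both conclusions with the lower bound $c\varphi(\delta)$, which exceeds $\tau(\delta)$ for small $\delta$. ∎

In all these examples, the one-sided estimate in [7, Theorem 4(i)] is $O(\delta)$. Theorem 6 shows that neither its reverse nor the convergence in [7, Theorem 4(ii)] has any general rate, even for normal rational functions of one fixed type on an interval. For nondegenerate problems, Theorems 3 and 5 give the exact worst-case exponent for both.

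The examples are specially constructed, and we make no claim that they are typical. We have also not determined whether the exponent is attained when the monomial basis and smooth data on a single interval are required together. The remark after Theorem 3 does suggest a simple precaution. If $\eta<1$ and the denominator is normalized by its values at $m+1$ nodes, then the rate under the hypotheses of that theorem is never worse than $\delta^{1/2}$.
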